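# Non-Borel Extended Sums of Monotone Operators and the Limits of Qualification Conditions

Claude

*Autonomous unpublished manuscript*

We determine how irregular the extended sum of two maximal monotone operators can be. In a reflexive Banach space its graph is an $F_{\sigma\delta}$ set, and this is optimal from dimension three on. In every nonreflexive space its graph and domain can be non-Borel, even if one summand is the normal cone mapping to a hyperplane. We then consider Borel families of operators on a separable space of dimension at least two. The sets of parameters at which the usual and extended sums coincide are exactly the coanalytic sets if the space is reflexive, and exactly the $\mathbf\Pi^1_2$ sets if it is not. In the latter case, no countable combination of analytic and coanalytic qualification conditions characterizes coincidence.

*Keywords:* Monotone operators, extended sums, enlargements, qualification conditions, reflexivity, coanalytic sets

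*2020 Mathematics Subject Classification:* 47H05, 46B10, 54H05

## 1. Introduction

Maximality is easily lost when two monotone operators are added pointwise, and several generalized sums have been designed to recover some of the missing points. The *variational sum* of Attouch, Baillon and Théra [1] is a graph limit of sums of Yosida regularizations. The *extended sum* of Revalski and Théra [17] is defined in any Banach space, one point at a time: one adds the $\varepsilon$-enlargements, takes the weak star closure, and lets $\varepsilon$ decrease to zero.

García, Lassonde and Revalski [7] proved that the extended sum of two maximal monotone operators is monotone. They also proved that it equals the usual sum under a qualification condition on the domains of the Fitzpatrick functions. The second result has gained interest from the examples of Yang [20] and Boţ [3], which show that such a condition does not give maximality in general Banach spaces. Coincidence of the two sums is thus a part of the sum theorem that survives without reflexivity. The condition is not necessary for coincidence [7, Example 3.11].

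Little is known about the extended sum when no condition is imposed. For subdifferentials of convex functions with intersecting domains it is a subdifferential, so its graph is norm closed. In the example just quoted the graph is not closed, but it is $\sigma$-compact. In reflexive spaces the extended sum is contained in the variational sum, whose graph is closed [5] and even representable by a convex function [6]; see [4] for representability outside reflexive spaces. We know of no earlier extended sum whose graph fails to be $F_\sigma$.

We ask how much regularity can be added to the first result of [7], and whether the condition in the second can be weakened until it becomes necessary. Section 2 collects the tools. In Section 3 we show that a Banach space is reflexive if and only if all extended sums of maximal monotone operators on it have Borel graphs. In separable spaces of dimension at least three we find the exact class of these graphs: $F_{\sigma\delta}$ in the reflexive case and coanalytic otherwise. On $\ell_\infty$, any subset of a parabola containing the vertex can be the domain. In Section 4 we prove that, along Borel families of operators on a separable nonreflexive space, coincidence of the two sums can be an arbitrary $\mathbf\Pi^1_2$ property of the parameter. This puts it beyond the reach of the interiority and closedness conditions appearing in [7]. Finally, in separable reflexive spaces, maximality of the extended sum is a Borel property of the parameter for all Borel families if and only if the dimension is at most two.

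Some of the ingredients have precedents outside monotone operator theory. Kaufman [11] used nonreflexivity to realize analytic sets in a problem on nearest points. Silber [18] and Ostrovskii [13] used it to build convex sets with long chains of weak star derived sets. For complicated sets on the boundary of a convex body in $\mathbb R^3$, see, e.g., [9]. Our main task is to place uncountably many convex feasibility problems inside one maximal monotone operator, in such a way that enlargement does not mix them.

## 2. Preliminary notions and constructions

Let $X$ be a real Banach space. For a monotone operator $T:X\rightrightarrows X^*$ put

$$e_T(x,x^*):=\sup_{(y,y^*)\in\operatorname{Gr}(T)}\langle y^*-x^*,x-y\rangle .$$

The *Fitzpatrick function* $\varphi_T(x,x^*)=e_T(x,x^*)+\langle x^*,x\rangle$ is convex and norm$\times w^*$ lower semicontinuous. If $T$ is maximal, then $e_T\ge0$, with equality exactly on $\operatorname{Gr}(T)$. The *enlargements* $T^\varepsilon x:=\{x^*:e_T(x,x^*)\le\varepsilon\}$ are convex and $w^*$-closed. The *extended sum* is

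$$(T+_{\rm ext}S)(x):=\bigcap_{\varepsilon>0}\overline{T^\varepsilon x+S^\varepsilon x}^{\,w^*}.$$

We write $\iota_C$ and $N_C$ for the indicator function and the normal cone mapping of a closed convex set $C$. The following facts will be used.

**Theorem 2.1.** *Let $T,S:X\rightrightarrows X^*$ be maximal monotone.*

(1) ([7, Proposition 3.4]) *The operator $T+_{\rm ext}S$ is a monotone extension of $T+S$.*

(2) ([7, Theorem 3.7]; [19]) *Suppose that*
$$0\in\operatorname{core}(\operatorname{pr}_X\operatorname{dom}\varphi_T-\operatorname{pr}_X\operatorname{dom}\varphi_S).\tag{1}$$
*Then $T+S=T+_{\rm ext}S$. If in addition $X$ is reflexive, this operator is maximal monotone.*

(3) ([7, Proposition 2.3]) *If $L$ is a closed subspace, then $N_L^\varepsilon=N_L$. Hence $T+_{\rm ext}N_L$ has its domain in $L$, and*
$$(T+_{\rm ext}N_L)(x)=\bigcap_{\varepsilon>0}\overline{T^\varepsilon x+L^\perp}^{\,w^*},\qquad x\in L.\tag{2}$$

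(4) ([8]; [7, Corollary 3.6]) *If $f,g$ are proper convex lower semicontinuous functions with intersecting domains, then $\partial f+_{\rm ext}\partial g=\partial(f+g)$. At each $x\in\operatorname{dom}f\cap\operatorname{dom}g$,*
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\overline{\partial_\varepsilon f(x)+\partial_\varepsilon g(x)}^{\,w^*}.$$

Our reference for descriptive set theory is [12]. In standard Borel spaces, *analytic* sets are projections of Borel sets, and *coanalytic* sets are their complements. Projections of coanalytic sets form the class $\mathbf\Sigma^1_2$, and their complements form $\mathbf\Pi^1_2$. On $\mathbb R$, none of the classes $F_{\sigma\delta}$, coanalytic, $\mathbf\Pi^1_2$ is closed under complements.

Each analytic subset of $\mathbb R$ is the projection of a $G_\delta$ subset of $\mathbb R\times(\mathbb R\setminus\mathbb Q)$. Each analytic subset of $\mathbb R^2$ has a *Souslin representation*

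$$\bigcup_{\nu\in\mathbb N^{\mathbb N}}\ \bigcap_{k\ge0}Z_{\nu|k},\tag{3}$$

where the $Z_\sigma$ are closed sets indexed by the finite sequences of integers. By the Arsenin–Kunugui theorem [12, Theorem 18.18], the projection of a Borel set along a Polish space is Borel if the sections in that space are $\sigma$-compact.

When $X$ is separable, the $w^*$-Borel sets make $X^*$ a standard Borel space. We then call a family $(T_a)_{a\in\mathbb R}$ of maximal monotone operators a *Borel family* if $(a,x,x^*)\mapsto\varphi_{T_a}(x,x^*)$ is Borel. Constant families are Borel, by lower semicontinuity.

Our operators will be specified away from a hyperplane. The next lemma recovers their enlargements on it. It is in the spirit of known structure theorems for domains with interior points (see, e.g., [2]).

**Lemma 2.2.** *Let $\Omega\subset X$ be closed and convex with nonempty interior. Let $B$ be monotone, with $\operatorname{int}\Omega\subset\operatorname{Dom}B$ and $e_B=+\infty$ outside $\Omega\times X^*$. Let $T$ be a maximal monotone extension of $B$, and let $D$ be dense in $\operatorname{int}\Omega$. Then $e_T=e_B$, and*

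$$e_T(x,x^*)=\sup_{z\in D}\ \sup_{z^*\in Bz}\langle z^*-x^*,x-z\rangle,\qquad x\in\Omega.\tag{4}$$

**Proof.** Since $e_T\ge e_B$, we have $\operatorname{Dom}T\subset\Omega$. It suffices to prove $e_T(x,x^*)\le\kappa$ when $x\in\Omega$ and the right-hand side $\kappa$ of (4) is finite.

Fix $(y,y^*)\in\operatorname{Gr}(T)$ and an open ball $V\subset\Omega$ on which $T$ is bounded [14, Theorem 2.28]. Given $t,\delta>0$ with $t+\delta<1$, choose $u\in V$ such that $z:=(1-t-\delta)y+tx+\delta u\in D$. Take $z^*\in Bz$ and $u^*\in Tu$. Then

$$\langle z^*-y^*,y-z\rangle\le0,\qquad\langle z^*-x^*,x-z\rangle\le\kappa,\qquad\langle z^*-u^*,u-z\rangle\le0.$$

Add these inequalities with weights $1-t-\delta$, $t$, $\delta$. The terms containing $z^*$ cancel. Letting $\delta\to0$ gives $t(1-t)\langle y^*-x^*,x-y\rangle\le t\kappa$. Divide by $t$ and let $t\to0$. □

A Banach space of dimension at least three can be written, up to isomorphism, as $X=\mathbb R^2\times Y\times\mathbb R$. Here $Y$ is reflexive exactly when $X$ is. We denote points by $(\theta,\eta,v)$, with $\theta=(s,h)$ in the Euclidean plane, and put

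$$\gamma(s):=(s,s^2),\qquad Q:=\{(s,h):h\ge s^2\},\qquad\Omega:=Q\times Y\times[0,\infty),\qquad L:=\{v=0\}.$$

Call a monotone operator $B$ *admissible* if:

- its domain is $Q\times Y\times(0,\infty)$;
- each $B(\theta,\eta,v)$ is stable under addition of $N_Q(\theta)\times\{0\}\times\{0\}$;
- there are $x_1\in\Omega\cap L$ and $w_1\in\mathbb R$ with $e_B(x_1,(0,0,w))\le0$ for all $w\le w_1$.

Adjoin these pairs $(x_1,(0,0,w))$ to $B$. The result is monotone and satisfies the hypotheses of Lemma 2.2: the normal rays to $Q$ give $e=+\infty$ when $\theta\notin Q$, and the new ray does so when $v<0$. Thus $B$ has a maximal monotone extension $T$, its *completion*, with

$$e_T=e_B\ \text{ on }\Omega\times X^*,\qquad e_T=+\infty\ \text{ elsewhere}.\tag{5}$$

Suppose that $X$ is separable. By (4) with $D$ countable, the completions of admissible operators $B_a$ form a Borel family as soon as

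$$(a,d)\mapsto\sup\{\langle z^*,d\rangle:z^*\in B_az\}\quad\text{is Borel for each }z\in\operatorname{int}\Omega.\tag{6}$$

For $E\subset\mathbb R^2$ let $E_a:=\{s:(a,s)\in E\}$. Finally, for a nonempty closed set $Z\subset\mathbb R^2$, put

$$b_Z(a,\theta):=h-s^2+\operatorname{dist}((a,s),Z)^2=\inf_{(\alpha,\zeta)\in Z}\big(h-2s\zeta+\zeta^2+(a-\alpha)^2\big).$$

This function is continuous, concave in $\theta$, and nonnegative for $\theta\in Q$. It vanishes at $\theta=\gamma(s)$ if and only if $(a,s)\in Z$.

## 3. The graph of the extended sum

We start with the upper bounds.

**Proposition 3.1.**

(1) *Let $X$ be reflexive and $T,S$ maximal monotone. In the norm topologies, the graph of $T+_{\rm ext}S$ is $F_{\sigma\delta}$ and its domain is Borel.*

(2) *Let $X$ be separable and let $(T_a)$, $(S_a)$ be Borel families. Then $\{(a,x,x^*):x^*\in(T_a+S_a)(x)\}$ is Borel. The corresponding set for the extended sum is coanalytic, and it is Borel if $X$ is reflexive.*

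**Proof.** (1) Let $R(k,n,\rho)$ consist of the pairs $(x,x^*)$ for which there are $u_1^*\in T^{1/k}x$ and $u_2^*\in S^{1/k}x$, of norm at most $n$, with $\|u_1^*+u_2^*-x^*\|\le\rho$. This set is norm closed, by $w^*$-compactness of balls and lower semicontinuity of the Fitzpatrick functions.

By reflexivity, convex subsets of $X^*$ have the same norm and $w^*$-closures. So the graph is $\bigcap_k\bigcup_nR(k,n,1/k)$. By compactness again, the domain is $\bigcup_m\bigcap_k\bigcup_n\{x:(x,0)\in R(k,n,m)\}$.

(2) Consider a statement of the form "some $(u_1^*,u_2^*)\in T_a^\varepsilon x\times S_a^\varepsilon x$ satisfies $\Phi$", where $\Phi$ is Borel in all variables and $w^*$-closed in $(u_1^*,u_2^*)$. It defines a Borel set, by the Arsenin–Kunugui theorem applied on each ball of $X^*\times X^*$.

The choice $\varepsilon=0$, $u_1^*+u_2^*=x^*$ settles the usual sum. The choices $\varepsilon=1/k$, $\|u_1^*+u_2^*-x^*\|\le1/k$ settle the reflexive case. In general, the separation theorem shows that $x^*\in(T_a+_{\rm ext}S_a)(x)$ if and only if

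$$\forall y\in X\ \ \forall k\ \ \exists(u_1^*,u_2^*)\in T_a^{1/k}x\times S_a^{1/k}x:\quad\langle u_1^*+u_2^*-x^*,y\rangle\ge-1/k.$$

This is a coanalytic condition. □

The bound $F_{\sigma\delta}$ is already attained in $\mathbb R^3$. We include a parameter $a$ for use in Section 4.

**Theorem 3.2.** *Let $X=\mathbb R^2\times Y\times\mathbb R$ and let $E\subset\mathbb R^2$ be $F_{\sigma\delta}$. There are maximal monotone operators $T_a$, $a\in\mathbb R$, with $\operatorname{Dom}T_a\cap L\neq\emptyset$, such that $T_a+_{\rm ext}N_L$ is the restriction of $N_{\Omega\cap L}$ to*

$$\big(\operatorname{int}Q\cup\gamma(E_a)\big)\times Y\times\{0\}.$$

*If $X$ is separable, $(T_a)$ is a Borel family.*

**Proof.** *Step 1: convex functions describing $E$.* Write $E=\bigcap_j\bigcup_nK_{j,n}$, with $K_{j,n}$ closed and increasing in $n$. Let $\delta_{j,n}:=\min\{1,\operatorname{dist}(\cdot,K_{j,n})\}$. Enumerate the triples $(j,n,m)$ of positive integers by $k=1,2,\dots$, and put

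$$Z_k:=\Big\{\tfrac1{m+1}\le\delta_{j,n}\le\tfrac1m\Big\},\qquad c_k:=\frac1j,\qquad\rho_k:=\frac1{k(2m+2)}.$$

Fix $a$ and let $\ell_k(\theta):=(1-\rho_k^{-2}b_{Z_k}(a,\theta))_+$, with $\ell_k:=0$ if $Z_k=\emptyset$. These functions are convex, and $0\le\ell_k\le1$ on $Q$. They have three further properties.

(i) If $\theta\in\operatorname{int}Q$, then $\ell_k(\theta)=0$ for large $k$. Indeed, $b_{Z_k}(a,\theta)\ge h-s^2>0$ and $\rho_k\to0$.

(ii) If $p=(a,s)\in E$, then $c_k\ell_k(\gamma(s))\to0$. Indeed, $\ell_k(\gamma(s))>0$ gives $\operatorname{dist}(p,Z_k)<1/(2m+2)$, whence $0<\delta_{j,n}(p)<2/m$. For each $j$, only finitely many pairs $(n,m)$ satisfy this.

(iii) If $p=(a,s)\notin E$, there is $j$ such that $c_k=1/j$ and $\ell_k(\gamma(s))=1$ for infinitely many $k$. Indeed, for some $j$ all the numbers $\delta_{j,n}(p)$ are positive, and each lies in some interval $[\frac1{m+1},\frac1m]$.

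*Step 2: the operator.* For $\ell\in\mathbb R$ and $\tau>0$ let

$$\beta(\ell,\tau):=\tau(\ell-\tau)_+,\qquad\omega(\ell,\tau):=\tfrac12(\ell+\tau)(\ell-\tau)_+ .$$

The continuous map $(\beta,-\omega)$ is monotone on $\mathbb R\times(0,\infty)$. It vanishes where $\ell\le\tau$, and where $\ell>\tau$ the symmetric part of its Jacobian is $\tau\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$.

For $\theta\in Q$ and $v>0$, put $\tau_k:=2^kv$, $\beta_k:=\beta(\ell_k(\theta),\tau_k)$ and $\omega_k:=\omega(\ell_k(\theta),\tau_k)$. Define

$$B(\theta,\eta,v):=\Big(N_Q(\theta)+\sum_kc_k\beta_k\,\partial\ell_k(\theta)\Big)\times\{0\}\times\Big\{-\sum_kc_k2^k\omega_k\Big\}.$$

Only the finitely many $k$ with $\tau_k<1$ contribute. Take two points of the graph, and mark the quantities belonging to the second by primes. Since $\beta\ge0$, the subgradient inequalities give

$$\langle y^*-y'^*,y-y'\rangle\ge\sum_kc_k\big[(\beta_k-\beta_k')(\ell_k(\theta)-\ell_k(\theta'))-(\omega_k-\omega_k')(\tau_k-\tau_k')\big]\ge0.$$

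So $B$ is monotone.

*Step 3: estimates on $L$.* Let $x=(\theta_0,\eta_0,0)\in\Omega$ and $x^*=(n^*,0,w)$, with $n^*\in N_Q(\theta_0)$. For $y=(\theta,\eta,v)$ and $y^*\in By$, write $d_k:=(\ell_k(\theta)-\tau_k)_+$. Then

$$\begin{aligned}\langle y^*-x^*,x-y\rangle&\le wv+\sum_kc_k\big[\beta_k(\ell_k(\theta_0)-\ell_k(\theta))+\omega_k\tau_k\big]\\&=wv+\sum_kc_k\tau_kd_k\big(\ell_k(\theta_0)-d_k/2\big)\\&\le wv+\tfrac12\sum_{k:\,\tau_k<1}c_k\tau_k\ell_k(\theta_0)^2.\end{aligned}$$

We have $\sum_{k\le N}\tau_k\le2^{N+1}v$ and $\sum_{\tau_k<1}\tau_k\le2$. Therefore

$$e_B(x,(n^*,0,w))\le\sup_{k>N}c_k\ell_k(\theta_0)^2\qquad\text{if }w\le-2^N.\tag{7}$$

By (i) and (7), $B$ is admissible. Let $T_a$ be its completion; its domain meets $L$. Condition (6) holds because the $\ell_k$ are continuous in $(a,\theta)$, so that their directional derivatives are Borel.

By (i), (ii), (5) and (7), the extended sum at $x$ contains $N_Q(\theta_0)\times\{0\}\times\mathbb R=N_{\Omega\cap L}(x)$ whenever $\theta_0\in\operatorname{int}Q\cup\gamma(E_a)$. In particular its graph contains $(y,0)$ for $y$ in a dense subset of $\Omega\cap L$. Being monotone, with domain in $\Omega\cap L$, it is therefore contained in $N_{\Omega\cap L}$.

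It remains to exclude $\theta_0=\gamma(s)$ with $s\notin E_a$. Let $x^*\in T_a^\varepsilon x$ have last coordinate $w$. For $k$ as in (iii), test the inequality defining $T_a^\varepsilon$ at $y=(\theta_0,\eta_0,2^{-k-1})$. As $\omega\ge0$, we get

$$\varepsilon\ge\tfrac12c_k\,\omega(1,\tfrac12)+2^{-k-1}w=\tfrac3{16j}+2^{-k-1}w.$$

Letting $k\to\infty$ shows that $T_a^\varepsilon x=\emptyset$ for $\varepsilon<3/(16j)$. □

In nonreflexive spaces, the weak star closure can detect whether a countable intersection of cones is trivial. We first examine which sets can be described in this way.

**Definition 3.3.** A set $E\subset\mathbb R^2$ is *coded in* $Y$ if there are a nonzero $\psi\in Y^*$ and countably many pairs $(C_i,Z_i)$ with the following properties. Each $C_i\subset Y$ is a closed convex cone with $\psi>0$ on $C_i\setminus\{0\}$, each $Z_i\subset\mathbb R^2$ is closed, and

$$p\in E\iff C(p):=\bigcap\{C_i:p\notin Z_i\}=\{0\}.$$

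An intersection over no indices is $Y$.

**Lemma 3.4.**

(1) *If $Y$ is not reflexive, every coanalytic subset of $\mathbb R^2$ is coded in $Y$.*

(2) *If $Y$ contains an isomorphic copy of $\ell_1(\mathfrak c)$, where $\mathfrak c$ is the continuum, every subset of $\mathbb R^2$ is coded in $Y$.*

**Proof.** (1) By a theorem of James [10], there are bounded sequences $(y_n)\subset Y$ and $(f_m)\subset Y^*$ with $f_m(y_n)=1$ for $m\le n$ and $f_m(y_n)=0$ for $m>n$. Put $\psi:=f_1$ and $\pi_m:=f_m-f_{m+1}$, so that the $\pi_m$ are biorthogonal to the $y_n$.

Let $C$ be the closed convex cone generated by the $y_n$. Since $f_m\to0$ pointwise on their closed span, every $\eta\in C$ satisfies

$$\pi_m(\eta)\ge0,\qquad\psi(\eta)=\sum_m\pi_m(\eta),\qquad\|\eta\|\le\psi(\eta)\sup_n\|y_n\|.$$

Reindex $(y_n,\pi_n)$ by the finite sequences $\sigma$ of integers, and write $\sigma n$ for $\sigma$ followed by $n$. Let $C'$ be the closed convex cone of those $\eta\in C$ for which

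$$\psi(\eta)=2\pi_\emptyset(\eta),\qquad\sum_n\pi_{\sigma n}(\eta)\le\tfrac12\pi_\sigma(\eta)\quad\text{for all }\sigma.\tag{8}$$

Put $C_\sigma:=\{\eta\in C':\pi_\sigma(\eta)=0\}$, and represent $\mathbb R^2\setminus E$ as in (3).

If $p\notin E$, take $\nu$ with $p\in Z_{\nu|k}$ for all $k$. Then $\eta:=\sum_{k\ge0}2^{-k-1}y_{\nu|k}$ belongs to $C(p)$, and $\psi(\eta)=1$.

Let $p\in E$ and suppose that $0\ne\eta\in C(p)$. Some $Z_\sigma$ misses $p$, so $\eta\in C'$. By (8), the sums $\mu_k:=\sum_{|\sigma|=k}\pi_\sigma(\eta)$ satisfy $\mu_{k+1}\le\mu_k/2$ and $\sum_k\mu_k=2\mu_0>0$. This forces equality in all the inequalities of (8). We can therefore choose $\nu$ inductively with $\pi_{\nu|k}(\eta)>0$ for all $k$. Since $\eta\in C(p)$, it follows that $p\in Z_{\nu|k}$ for all $k$, contrary to $p\in E$.

(2) Let $(y_p)_{p\in\mathbb R^2}\subset Y$ be equivalent to the unit vector basis of $\ell_1(\mathbb R^2)$, and choose $\psi$ with $\psi(y_p)=1$ for all $p$. Let the $Z_i$ be the closed discs with rational centres and radii. Let $C_i$ consist of the sums $\sum_p\lambda_py_p$ with $\lambda$ nonnegative, summable, and zero on $E\cup Z_i$. The discs missing $p$ cover $\mathbb R^2\setminus\{p\}$. Hence $C(p)=\{0\}$ if $p\in E$, and $C(p)=\mathbb R_+y_p$ otherwise. □

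We come to the main construction.

**Theorem 3.5.** *Let $X=\mathbb R^2\times Y\times\mathbb R$ and let $E\subset\mathbb R^2$ be coded in $Y$. There are maximal monotone operators $T_a$, $a\in\mathbb R$, such that:*

(1) $\operatorname{Dom}(T_a+N_L)=\{0\}$ *and* $(T_a+N_L)(0)=(T_a+_{\rm ext}N_L)(0)$;

(2) $\operatorname{Dom}(T_a+_{\rm ext}N_L)=\{(\gamma(s),0,0):s\in E_a\cup\{0\}\}$;

(3) *each $x=(\gamma(s),0,0)$ in this domain has $(\gamma(s),0,0)\in X^*$ among its images under $T_a+_{\rm ext}N_L$.*

*If $X$ is separable, $(T_a)$ is a Borel family.*

**Proof.** Index the code by $i\ge1$. We may assume that $(C_1,Z_1)=(\{0\},\mathbb R^2)$, since adjoining this pair changes no $C(p)$. We also add the line $\mathbb R\times\{0\}$ to every $Z_i$. This does not change $C(a,s)$ for $s\ne0$. Fix $a$ and write $b_i:=b_{Z_i}(a,\cdot)$, so that $h-s^2\le b_i(\theta)\le h$.

*Step 1: the operator.* For $t\in\mathbb R$ and $v>0$ let

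$$q(t,v):=\max_{m=1,2,\dots}\Big(-mt-m^2v-\frac1m\Big).$$

This function is convex and continuous, and it decreases in $v$. Moreover, $q(t,v)\ge-t-v-1$, and $q(0,v)\uparrow0$ as $v\downarrow0$.

For $\theta=(s,h)\in\mathbb R^2$ and $\xi=(\eta,v)\in Y\times(0,\infty)$ define

$$F(\theta,\xi):=\frac1v\sum_i2^{-i}b_i(\theta)\operatorname{dist}(\eta,C_i)^2+h\,q(\psi(\eta),v).\tag{9}$$

The function $F$ is continuous, jointly with the parameter $a$, and concave in $\theta$. For $\theta\in Q$ it is convex in $\xi$ and nonincreasing in $v$. Also $F(0,\cdot)=0$.

Let $r(\theta):=\operatorname{dist}(\theta,\gamma(\mathbb R))$. For $\theta\in Q$, let $B(\theta,\xi)$ be the nonempty set of all vectors

$$(\theta^*,\xi^*)+\Big(\theta,\,0,\,-\frac{r(\theta)^2}v\Big),\qquad\theta^*\in\partial(-F(\cdot,\xi))(\theta)+N_Q(\theta),\quad\xi^*\in\partial(F(\theta,\cdot))(\xi).$$

The first summand is the monotone operator of a saddle function [15]; its monotonicity follows by adding four subgradient inequalities. The second is monotone because, with $r=r(\theta)$ and $r'=r(\theta')$,

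$$|\theta-\theta'|^2+\Big(\frac{r'^2}{v'}-\frac{r^2}v\Big)(v-v')\ge|\theta-\theta'|^2-(r-r')^2\ge0.$$

Hence $B$ is monotone.

We claim that for $\theta_0\in\gamma(\mathbb R)$, $n^*\in N_Q(\theta_0)$ and $\zeta^*\in Y^*\times\mathbb R$,

$$e_B\big((\theta_0,0,0),(\theta_0+n^*,\zeta^*)\big)\le\sup_\xi\big(\langle\zeta^*,\xi\rangle-F(\theta_0,\xi)\big).\tag{10}$$

The left-hand side is the supremum of the expressions

$$\big[r(\theta)^2-|\theta-\theta_0|^2+\langle n^*,\theta-\theta_0\rangle\big]+\langle\theta^*,\theta_0-\theta\rangle-\langle\xi^*,\xi\rangle+\langle\zeta^*,\xi\rangle .$$

The bracket is nonpositive, and $\langle\theta^*,\theta_0-\theta\rangle\le F(\theta,\xi)-F(\theta_0,\xi)$. The subgradient inequality for $\xi^*$, evaluated at $(0,\delta)$ with $\delta\downarrow0$, gives $-\langle\xi^*,\xi\rangle\le-F(\theta,\xi)$. This proves (10).

With $\theta_0=0$, (10) shows that $B$ is admissible. Let $T=T_a$ be its completion and $M:=T+_{\rm ext}N_L$. At interior points, the support function of $B(\theta,\xi)$ is a linear term plus two directional derivatives of $\pm F$, so (6) holds.

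Below, $x^*=(\theta_0^*,\eta_0^*,w)$ denotes an element of $T^\varepsilon x$. To *test at* $y$ means to use $\langle y^*-x^*,x-y\rangle\le\varepsilon$ for some $y^*\in By$.

*Step 2: the domain of $M$ lies on the parabola.* Let $x=(\theta_0,\eta_0,0)\in\operatorname{Dom}M$. Then $\theta_0\in Q$, and $T^\varepsilon x\ne\emptyset$ for all $\varepsilon>0$. The last coordinate of every $\xi^*$ is nonpositive. So testing at $(\theta_0,\eta_0,v)$ gives $r(\theta_0)^2+wv\le\varepsilon$. Letting $v\to0$ and then $\varepsilon\to0$, we find $r(\theta_0)=0$.

Next test at $(\theta_0+(0,1),\eta_0,v)$ with $0<v\le1$. The first component is interior to $Q$. The function $F$ is affine in $h$, with slope at least $\|\eta_0\|^2/(2v)-\psi(\eta_0)-2$. The test bounds this slope from above independently of $v$. Hence $\eta_0=0$.

*Step 3: the origin.* By (5) and (10), $T0$ contains $N_Q(0)\times\{0\}\times(-\infty,0]$. Thus

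$$N_Q(0)\times\{0\}\times\mathbb R\subset(T+N_L)(0)\subset M0.$$

Conversely, let $x^*\in T^\varepsilon0$. Testing at $(0,\eta,v)$, where $\xi^*=0$, gives $\langle\eta_0^*,\eta\rangle+wv\le\varepsilon$ for all $\eta$. So $\eta_0^*=0$. Now test at $(\theta,0,v)$ with $\theta^*=(0,-q(0,v))$, and let $v\to0$. This gives $\langle\theta_0^*,\theta\rangle\le|\theta|^2+\varepsilon$ for all $\theta\in Q$.

Both conclusions survive addition of $L^\perp$ and $w^*$-closure. Elements of $M0$ therefore satisfy them with $\varepsilon=0$. Replacing $\theta$ by $t\theta$ and letting $t\downarrow0$ yields $\theta_0^*\in N_Q(0)$. Hence both inclusions above are equalities.

*Step 4: excluded points.* From now on $x=(\theta_0,0,0)$, where $\theta_0=\gamma(s)$ and $s\ne0$. Put $p:=(a,s)$.

Let $\eta\in C(p)$ and $v>0$, and let $m$ attain the maximum in $q(\psi(\eta),v)$. For each $i$, either $b_i(\theta_0)=0$ or $\eta\in C_i$. So the first term of (9) takes its minimum value $0$ at $(\eta,v)$. It follows that $-s^2(m\psi,m^2)$ is a subgradient of $F(\theta_0,\cdot)$ there. Testing at $(\theta_0,\eta,v)$ gives

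$$\langle\eta_0^*,\eta\rangle+s^2m\,\psi(\eta)+(s^2m^2+w)v\le\varepsilon.\tag{11}$$

First take $\eta=0$ and $\varepsilon=0$. Then $s^2m^2\le-w$. But $m\to\infty$ as $v\to0$, because $-1/m\ge q(0,v)\to0$. Thus $Tx=\emptyset$. Together with Steps 2 and 3, this proves assertion (1).

Now suppose that $p\notin E$. There is $\bar\eta\in C(p)$ with $\psi(\bar\eta)=1$. Fix an integer $m\ge1$ and take $\eta=\bar\eta/m^2$. The function $k\mapsto k/m^2+1/k$ has its unique minimum at $k=m$. Hence $m$ attains the maximum in $q(1/m^2,v)$ for all small $v$: the term $-k^2v$ favours $m$ over every $k>m$, and there are only finitely many $k<m$. Letting $v\to0$ in (11), we obtain

$$\langle\eta_0^*,\bar\eta\rangle\le m^2\varepsilon-s^2m.$$

By (2), an element of $Mx$ would satisfy $\langle\eta_0^*,\bar\eta\rangle\le-s^2m$ for every $m$. So $Mx=\emptyset$.

*Step 5: included points.* Suppose that $p\in E$. On $Y\times\mathbb R$ define

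$$f(\eta,v):=\sup_{\delta>0}F(\theta_0,\eta,v+\delta)\quad(v\ge0),\qquad f(\eta,v):=+\infty\quad(v<0).$$

This function is convex and lower semicontinuous. It equals $F(\theta_0,\cdot)$ for $v>0$, and $f(0)=0$.

If $\eta\neq0$, there is $i$ with $p\notin Z_i$ and $\eta\notin C_i$. Then $b_i(\theta_0)\operatorname{dist}(\eta,C_i)>0$, so $f(\eta,0)=+\infty$. Thus $f+\iota_{Y\times\{0\}}=\iota_{\{0\}}$. By Theorem 2.1(4), the set $\partial_\varepsilon f(0)+(\{0\}\times\mathbb R)$ is $w^*$-dense in $Y^*\times\mathbb R$ for each $\varepsilon>0$.

On the other hand, (5) and (10) give $\{\theta_0\}\times\partial_\varepsilon f(0)\subset T^\varepsilon x$. Hence $Mx\supset\{\theta_0\}\times Y^*\times\mathbb R$. This completes the proof of assertions (2) and (3). □

Several consequences follow at once.

**Corollary 3.6.** *For a Banach space $X$, with the norm topologies on $X$ and $X^*$, the following are equivalent:*

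(1) *$X$ is reflexive;*

(2) *every extended sum of two maximal monotone operators on $X$ has a Borel graph;*

(3) *every such sum has a Borel domain.*

**Proof.** By Proposition 3.1, (1) implies (2) and (3). If $X$ is not reflexive, take a coanalytic non-Borel set $P\subset\mathbb R$ containing $0$. Apply Lemma 3.4 and Theorem 3.5 to $E=\mathbb R\times P$. Then $P$ is the preimage of the domain, and also of the graph, under a continuous map. □

**Corollary 3.7.** *Let $X$ be separable with $\dim X\ge3$. Consider the sets $c^{-1}(\operatorname{Gr}(T+_{\rm ext}S))$, where $T,S$ are maximal monotone and $c:\mathbb R\to X\times X^*$ is norm continuous. They are exactly the $F_{\sigma\delta}$ subsets of $\mathbb R$ if $X$ is reflexive, and exactly the coanalytic subsets otherwise.*

**Proof.** Proposition 3.1 gives the upper bounds. Given an $F_{\sigma\delta}$ set $P$, use Theorem 3.2 with $E=\mathbb R\times P$ and $c(t)=((\gamma(t),0,0),0)$. Given a coanalytic set $P$ in the nonreflexive case, use Theorem 3.5 with $E=\mathbb R\times\exp(P)$, taking both components of $c(t)$ equal to $(\gamma(e^t),0,0)$. □

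Separability cannot be dropped from the upper bound.

**Corollary 3.8.** *Let $X$ contain a copy of $\ell_1(\mathfrak c)$, as $\ell_\infty$ does. There is a plane parabola in $X$ such that each of its subsets containing the vertex is the domain of an extended sum of two maximal monotone operators.*

**Proof.** Extend three coordinate functionals of $\ell_1(\mathfrak c)$ to $X$, and let $Y$ be the intersection of their kernels. Then $Y$ has codimension three and contains a copy of $\ell_1(\mathfrak c)$. Apply Lemma 3.4(2) and Theorem 3.5. □

The next consequence concerns the closure in the definition of the extended sum. For $W\subset X^*$ put $W^{(0)}:=W$. For an ordinal $\alpha>0$, let $W^{(\alpha)}$ be the set of limits of $w^*$-convergent sequences from $\bigcup_{\beta<\alpha}W^{(\beta)}$. For an individual convex set in the dual of a separable space, the $w^*$-closure is reached at a countable stage. In every nonreflexive separable space this stage can be arbitrarily large [13]. For extended sums, a single pair of operators defeats all countable stages.

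**Corollary 3.9.** *On every separable nonreflexive Banach space there are maximal monotone operators $T,S$ such that, for each countable ordinal $\alpha$, the operator*

$$x\mapsto\bigcap_{\varepsilon>0}(T^\varepsilon x+S^\varepsilon x)^{(\alpha)}$$

*has a strictly smaller domain than $T+_{\rm ext}S$.*

**Proof.** The graph of $x\mapsto T^{1/k}x+S^{1/k}x$ is Borel, and $w^*$-convergence of a sequence is a Borel condition. By transfinite induction, the graph of $x\mapsto(T^{1/k}x+S^{1/k}x)^{(\alpha)}$ is analytic. The displayed operator thus has an analytic domain, and it is contained in the extended sum. For the pair in the proof of Corollary 3.6, the domain of the extended sum is not analytic. □

**Remark 3.10.** The examples apply equally to the extended compositions of [7, Definition 4.1]. Let $A:\mathbb R^2\times Y\to X$ be given by $Ay=(y,0)$. Then (2) reads

$$(T+_{\rm ext}N_L)(Ay)=(A^*TA)_{\rm ext}(y)\times\mathbb R.$$

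So every nonreflexive Banach space carries a non-Borel extended composition, obtained from a maximal monotone operator on a space with one more dimension.

## 4. Coincidence and maximality

An exact qualification condition would have to describe, for any two Borel families, their *coincidence set*

$$\{a\in\mathbb R:T_a+S_a=T_a+_{\rm ext}S_a\}.$$

We now identify these sets.

**Theorem 4.1.** *Let $X$ be separable with $\dim X\ge2$. The coincidence sets of Borel families on $X$ are:*

(1) *exactly the $\mathbf\Pi^1_2$ subsets of $\mathbb R$, if $X$ is not reflexive;*

(2) *exactly the coanalytic subsets of $\mathbb R$, if $X$ is reflexive.*

*Each such set is obtained with $S_a=N_L$, where $L$ is a fixed closed hyperplane meeting every $\operatorname{Dom}T_a$.*

**Proof.** The sums differ at $a$ if and only if some $(x,x^*)$ lies in the graph of the extended sum and outside that of the usual sum. By Proposition 3.1(2), the set of these $a$ is $\mathbf\Sigma^1_2$, and it is analytic when $X$ is reflexive. It remains to realize a given set $P$.

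(1) Write $\mathbb R\setminus P$ as the projection of a coanalytic set $E\subset\mathbb R\times(0,\infty)$. For the family given by Lemma 3.4 and Theorem 3.5, the two sums coincide if and only if $E_a=\emptyset$, that is, $a\in P$.

(2) Here subdifferentials suffice. Write $\mathbb R\setminus P$ as the projection of a $G_\delta$ set $G\subset\mathbb R\times(\mathbb R\setminus\mathbb Q)$. The dense set $\mathbb R^2\setminus G$ is an increasing union of closed sets $K_n$, with $K_1\supset\mathbb R\times\{0\}$. Write $X=\mathbb R\times Y\times\mathbb R$ and $L=\{v=0\}$. Put

$$f_a(s,\eta,v):=s^2-\inf_{n\ge1}\big(\operatorname{dist}((a,s),K_n)^2+nv\big)\quad(v\ge0),$$

and $f_a:=+\infty$ for $v<0$. On $\{v\ge0\}$ this is the supremum of the affine functions $2s\zeta-\zeta^2-(a-\alpha)^2-nv$, over $n\ge1$ and $(\alpha,\zeta)\in K_n$. So $f_a$ is proper, convex and lower semicontinuous. Moreover, $(2s,0,-n)\in\partial f_a(s,\eta,0)$ whenever $(a,s)\in K_n$.

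In particular $(0,0,-n)\in\partial f_a(0)$ for all $n$, so Lemma 2.2 applies to $\partial f_a$ on the half-space $\{v\ge0\}$. The directional derivatives of $f_a$ are Borel in the parameter and the direction. By (4), $T_a:=\partial f_a$ is a Borel family.

By density, $f_a=s^2$ on $L$. Theorem 2.1(4) then gives $(T_a+_{\rm ext}N_L)(s,\eta,0)=\{2s\}\times\{0\}\times\mathbb R$. Thus the sums coincide exactly when $L\subset\operatorname{Dom}T_a$.

Suppose that $\partial f_a(s,\eta,0)$ has an element with last coordinate $w$. For every $v>0$ there is then an $n$ with $\operatorname{dist}((a,s),K_n)^2+nv\le-wv$. Necessarily $n\le-w$, so letting $v\to0$ shows that $(a,s)$ belongs to some $K_n$. Consequently $L\subset\operatorname{Dom}T_a$ if and only if $G_a=\emptyset$, that is, $a\in P$. □

**Corollary 4.2.** *On every separable nonreflexive Banach space there are two Borel families whose coincidence set differs from every $\mathbf\Sigma^1_2$ set at uncountably many parameters.*

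**Proof.** Realize a $\mathbf\Pi^1_2$ set that is not $\mathbf\Sigma^1_2$. The class $\mathbf\Sigma^1_2$ is stable under countable modifications. □

**Remark 4.3.** The class $\mathbf\Sigma^1_2$ contains the analytic and the coanalytic sets. It is stable under countable unions, countable intersections, and existential quantification over Polish spaces. Corollary 4.2 therefore rules out, as a characterization of coincidence, every condition built by these operations from analytic or coanalytic ones. Both conditions occurring in [7, Theorem 3.7] are of this kind.

(a) *Condition (1) is analytic along Borel families.* Let $D_n(T)$ be the set of $x$ with $\|x\|\le n$ such that $\varphi_T(x,x^*)\le n$ for some $\|x^*\|\le n$. These sets are bounded, closed and convex. By the Baire and Robinson–Ursescu theorems, (1) holds if and only if the closure of some $D_n(T)-D_n(S)$ is a neighbourhood of $0$. This can be tested on a countable dense subset of $X$. Apart from countable quantifiers, the test uses only existential quantifiers over $X\times X^*$.

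(b) *The $w^*$-closedness of all the sets $T^\varepsilon x+S^\varepsilon x$ is coanalytic along Borel families.* By the Krein–Šmulian theorem it is equivalent to their sequential $w^*$-closedness. By the proof of Proposition 3.1(2), this is a Borel statement quantified universally over $\varepsilon$, $x$, sequences and their limits.

We finish with maximality of the extended sum, for which a change occurs between dimensions two and three. The reason is the following fact.

**Proposition 4.4.** *Let $\dim X\le2$, let $T,S$ be maximal monotone, and put $M:=T+_{\rm ext}S$. If the graph closure $\overline M$ is maximal monotone, then $M=\overline M$.*

**Proof.** Let $\Delta:=\operatorname{conv}\operatorname{Dom}M$. We first show that $Mx=\overline Mx$ for $x$ in the relative interior of $\Delta$.

Let $(x_k,x_k^*)\in\operatorname{Gr}(M)$ tend to $(x,x^*)$. Fix finitely many points of $\operatorname{Gr}(M)$ such that the convex hull of their first components is a relative neighbourhood of $x$ in $\Delta$. We can write $x=\sum_i\lambda_iz_i$ as a convex combination, where $(z_i,z_i^*)$ runs through these points and $(x_k,x_k^*)$, and the weight of $x_k$ tends to $1$.

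Choose $u_{1,i}^*\in T^{1/k}z_i$ and $u_{2,i}^*\in S^{1/k}z_i$ with $\|u_{1,i}^*+u_{2,i}^*-z_i^*\|\le1/k$. Put $u_j^*:=\sum_i\lambda_iu_{j,i}^*$ for $j=1,2$. Then $u_1^*+u_2^*\to x^*$ as $k\to\infty$. Convexity of the Fitzpatrick functions gives

$$e_T(x,u_1^*)+e_S(x,u_2^*)\le\frac2k+\sum_i\lambda_i\langle u_{1,i}^*+u_{2,i}^*,z_i-x\rangle\longrightarrow0.$$

Both terms on the left are nonnegative, so $x^*\in Mx$.

This settles the case where $\Delta$ is a point. If $\Delta$ has nonempty interior, then (1) holds, since $\Delta$ lies in both projections appearing there. In that case $M$ is maximal by Theorem 2.1(2).

In the remaining case $\Delta$ is a nondegenerate interval in the plane, and we must treat an endpoint $x\in\operatorname{Dom}\overline M$. Let $d$ point from $x$ into $\Delta$. By maximality, $\overline Mx$ is stable under addition of the half-plane $\{n^*:\langle n^*,d\rangle\le0\}$. Hence $\overline Mx=\{x^*:\langle x^*,d\rangle\le\alpha\}$ for some $\alpha$. By monotonicity, $\langle y^*,d\rangle\ge\alpha$ whenever $y^*\in My$ and $y\ne x$; in particular $\alpha$ is finite.

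A pair $(x,x^*)$ with $\langle x^*,d\rangle<\alpha$ can therefore be approached in $\operatorname{Gr}(M)$ only through pairs with first component $x$. Since $Mx$ is closed, $Mx=\overline Mx$. □

In $\mathbb R^3$ the proposition fails, as Theorem 3.2 shows with $E_a=\mathbb R\setminus\{0\}$.

**Theorem 4.5.** *Let $X$ be separable and reflexive. For Borel families $(T_a)$ and $(S_a)$, consider the set of $a$ for which $T_a+_{\rm ext}S_a$ is maximal monotone. If $\dim X\le2$, this set is Borel. If $\dim X\ge3$, the sets so obtained are exactly the coanalytic subsets of $\mathbb R$.*

**Proof.** Renorm $X$ so that $X$ and $X^*$ are strictly convex, using a Euclidean norm in finite dimensions. Let $J$ be the duality mapping; it is strictly monotone and norm-to-weak continuous. By [16], the monotone operator $M_a:=T_a+_{\rm ext}S_a$ is maximal if and only if $M_a+J$ is surjective.

The set $\{(a,x^*,x):x^*-Jx\in M_ax\}$ is Borel by Proposition 3.1(2), and its sections in $x$ have at most one point. Hence

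$$W:=\{(a,x^*):x^*\in\mathrm R(M_a+J)\}$$

is Borel. Maximality means that $(a,x^*)\in W$ for all $x^*$, which is a coanalytic condition.

If $\dim X\le2$, it is enough to require $(a,x^*)\in W$ for $x^*$ in a countable dense set. Indeed, the resolvent of $M_a$ is nonexpansive, so this requirement makes $\overline{M_a}+J$ surjective. Proposition 4.4 then shows that $M_a$ is maximal. Thus the condition is Borel.

If $\dim X\ge3$ and $P\subset\mathbb R$ is coanalytic, write $\mathbb R\setminus P$ as the projection of a $G_\delta$ set $G\subset\mathbb R^2$. Apply Theorem 3.2 to $E=\mathbb R^2\setminus G$. The extended sum is a restriction of the maximal monotone operator $N_{\Omega\cap L}$. It is maximal if and only if $E_a=\mathbb R$, that is, $a\in P$. □

The last construction also realizes every coanalytic set in a separable nonreflexive space. We have not determined the exact complexity of maximality in that case.
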